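\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\title{Exact Compression of Differentially Private Mechanisms\\ in Polynomial Time, and the Price of Pure Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known general compressors for differential privacy (DP) mechanisms, including the Poisson private representation, take time exponential in the information they transmit. We study whether this is necessary for mechanisms whose next-symbol probabilities can be computed, and find that the answer depends on the notion of privacy. We construct a universal compressor that reproduces the output distribution exactly, has size within a factor $1+\eta$ of the KL divergence up to a logarithmic term, and loses a factor $1+\eta$ in approximate R\'enyi DP against the decoder. It runs in polynomial time for every fixed $\eta$ and R\'enyi order. The same factor is attained for $(\varepsilon,\delta)$-DP in quasi-polynomial time. A second construction gives polynomial time under pure local DP. For pure central and metric DP, we prove that exponential time is unavoidable for black-box compressors: with $I$ nats of information and $T$ queries, the best possible factor on $\varepsilon$ is $\Theta(1+I/\ln T)$.
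\end{abstract}

\section{Introduction}

The output of a differentially private mechanism is often long and carries little information about the input. An encoder and a decoder that share randomness can exploit this. The encoder sends a short message, from which the decoder produces a sample of the output. The message must remain private against the decoder, who also sees the shared randomness. Liu, Chen, \"Ozg\"ur and Li \cite{ppr} solved this problem for arbitrary mechanisms with the Poisson private representation (PPR). For an output law $P$ and a public proposal $Q$, PPR is exact, sends about $D(P\Vert Q)$ nats, and multiplies $\varepsilon$ by a constant.

Its running time, however, is at least exponential in $D(P\Vert Q)$. This is the limitation singled out in \cite{ppr}, where faster algorithms for structured mechanisms are proposed as future work. The hardness result cited there \cite{at20} concerns distributions that are hard to sample in the first place, so it leaves open what happens for mechanisms that can be run efficiently. The available remedy is to slice the output into fixed pieces and add up their privacy costs \cite{ppr,dipp}. This suits product mechanisms whose information is evenly spread. In general, the location of the information depends on the private input and on the symbols already drawn. Moreover, each conditional piece of an $\varepsilon$-DP mechanism can have a worst-case privacy cost of order $\varepsilon$ by itself. We therefore ask: if a private mechanism can be generated efficiently, one symbol at a time, can it also be compressed efficiently without losing its privacy?

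\subsection*{Our contribution}

We consider mechanisms with $n$-bit outputs whose prefix probabilities can be computed, with no independence, symmetry or unimodality assumption. This covers autoregressive models, and exponential mechanisms over any family whose conditional partition functions are tractable.

\textbf{Polynomial time. }
We introduce the \emph{sequential private representation} (SPR). It is exact and universal. For a R\'enyi order $\alpha$ and a failure probability $\delta_0$, it runs in expected time $(n/\delta_0)^{O(\alpha/\eta^2)}$ and has size $(1+\eta)D(P\Vert Q)+O(\alpha\eta^{-2}\ln(n/\delta_0))$. It loses a factor $1+\eta$ in privacy for every neighbor relation, however large $D(P\Vert Q)$ is (Theorems~\ref{thm:size} and~\ref{thm:loss}, Corollary~\ref{cor:dp}).

\textbf{Pure local privacy. }
If the proposal is a common lower envelope of an $\varepsilon$-local DP mechanism, a variant runs in time $n^{O(1/\eta)}$ in place of $e^{\varepsilon}$. It is exact and satisfies pure $((1+\eta)\varepsilon+12\ln n)$-local DP (Theorem~\ref{thm:local}).

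\textbf{The price of pure privacy. }
In central and metric DP, the information $I$ can be much larger than $\varepsilon$. In this regime, any black-box compressor that turns $\varepsilon$-DP into pure $C\varepsilon$-DP needs $e^{\Omega(I/C)}$ queries. This holds even if it only shortens the output by a factor $200C$, and even if it has total variation error $1/4$ (Theorem~\ref{thm:lower}). The exponent is tight up to a constant factor (Theorem~\ref{thm:upper}). The same mechanisms are compressed in polynomial time by SPR, so the exponential cost is due to pure privacy itself.

SPR cuts the output into segments at random, data-dependent positions. The decoder sees the cuts, and there may be many of them. The main technical step is a martingale inequality (Lemma~\ref{lem:cuts}) that bounds the leakage of all the cuts together by a small fraction of the leakage of the output, independently of their number.

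\textbf{Notations. }
Divergences and sizes are in nats unless bits are specified. For a string $\sigma$, we write $|\sigma|$ for its length, $\sigma_{1:u}$ for its first $u$ symbols, and $\sigma^-$ for $\sigma$ without its last symbol. Constants hidden in $O(\cdot)$ are absolute.

\section{Related Work}

\paragraph{Compression of DP mechanisms.}
Approximate compressors for local randomizers were given in \cite{bs15,bns18,ft21,shah22}, and PPR \cite{ppr} is exact for every mechanism. Hillebrand et al.\ \cite{hss25} apply PPR to sparse vectors. Flamich et al.\ \cite{dipp} apply a truncated PPR along a diffusion path and sum the privacy costs of the steps. Bang and Lee \cite{bl26} determine what the transcript of compressed randomized response reveals beyond the report. To our knowledge, no earlier work gives a polynomial-time private compressor for general autoregressive mechanisms, or a running time lower bound that is caused by the privacy requirement.

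\paragraph{Running time of channel simulation.}
Without privacy, the optimal size is known up to logarithmic terms \cite{hjmr,sfrl}. Exact schemes that select one of a sequence of complete proposals need exponential time; see the survey \cite{fg26}. Fast schemes exist for special channels, for example through polar codes \cite{sbpw24,rpk26}. Dividing a sample into pieces of bounded information is an established idea, both in interactive compression \cite{bbcr} and in learned compression \cite{havasi}. We use that idea, and our contribution is to make the division private.

\paragraph{Tools from differential privacy.}
Our cutting rule is a form of the sparse vector technique \cite{dnrrv}. Its usual analysis charges for every threshold crossing, which is too expensive here. Hiding the encoder's choice among public candidates is also the principle behind \cite{bns18,shah22}. Section~\ref{sec:local} uses the input-independent component of a local randomizer, known as the privacy blanket \cite{blanket}. Our lower bound is similar in spirit to those for local Lipschitz filters \cite{jr13}, but does not rely on them.

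\section{Preliminaries}

A mechanism is a family $(P_x)_{x\in\mathcal X}$ of distributions, together with a symmetric neighbor relation on $\mathcal X$. It is \emph{local} if all pairs are neighbors. The \emph{privacy loss} of $P$ against $P'$ is $\ell=\ln(\mathrm dP/\mathrm dP')(Z)\in(-\infty,\infty]$, where $Z\sim P$.

\begin{definition}[Differential privacy \cite{dmns,mironov,bs16}]
A mechanism is $(\varepsilon,\delta)$-DP if $P_x(\mathcal S)\le e^\varepsilon P_{x'}(\mathcal S)+\delta$ for all neighbors and all events $\mathcal S$. Equivalently, $\E(1-e^{\varepsilon-\ell})_+\le\delta$ for all neighbors. The case $\delta=0$ is \emph{pure} $\varepsilon$-DP. For $\alpha>1$, the mechanism is $(\alpha,\varepsilon,\delta)$-R\'enyi DP if for all neighbors there is an event $G$ with
\[
P_x(G)\ge1-\delta,\qquad \E\big[\one_G\,e^{(\alpha-1)\ell}\big]\le e^{(\alpha-1)\varepsilon}.
\]
\end{definition}

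For $\delta=0$ the last notion is ordinary R\'enyi DP. For $\delta>0$ it is a one-sided version of the approximate notions in \cite{bs16}. It implies $(\varepsilon+\frac{\ln(1/\delta')}{\alpha-1},\delta+\delta')$-DP by Markov's inequality.

Throughout, the output lies in $\{0,1\}^n$ with $n\ge2$, and $Q$ is uniform. For a string $v$ with $|v|\le n$, let $P(v)$ be the probability that the output begins with $v$, and let
\[
r_P(v):=2^{|v|}P(v).
\]
Appending a bit to $v$ can at most double $r_P(v)$. A \emph{prefix query} returns $P(v)$ for a chosen $v$.

\begin{definition}[Compressor]
The encoder and the decoder share a random variable $U$ whose law does not depend on $P$. Using $U$, private coins and prefix queries to $P$, the encoder chooses a message $M$ from a prefix-free set determined by $U$. The decoder outputs a function $Z$ of $(U,M)$. The compressor is \emph{exact} if $Z\sim P$. Its \emph{size} is the expected length of $M$. The \emph{view} $V_P$ is the law of $(U,M)$, and the \emph{compressed mechanism} is $(V_{P_x})_x$.
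\end{definition}

As in \cite{ppr}, we assume exact real arithmetic and exact sampling of elementary random variables. Each such operation, each query, and each lookup in $U$ takes one step. The next lemma, proved in Appendix~\ref{app:lift}, shows that other finite alphabets and proposals reduce to this setting.

\begin{lemma}[General proposals]\label{lem:lift}
Let $Q_0$ be a distribution on $\cA^d$ with $2\le|\cA|<\infty$, and let $n=d\lceil\log_2(2d|\cA|)\rceil$. There is a map $\Phi:\{0,1\}^n\to\cA^d$, depending only on $Q_0$, such that each $P$ on $\cA^d$ is the image of a law $P^\uparrow$ with $D(P^\uparrow\Vert Q)\le D(P\Vert Q_0)+\ln2$. The lifting preserves the law of the privacy loss of every pair. Both $\Phi$ and a prefix query to $P^\uparrow$ are computable in time $\mathrm{poly}(d,|\cA|)$ from the next-symbol probabilities of $Q_0$ and $P$.
\end{lemma}

\section{Sequential Private Representation}\label{sec:spr}

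We first define a random way to cut a sample of $P$ into segments, each carrying about $L$ nats.

\begin{definition}[Soft cuts]\label{def:cuts}
Fix $L>0$ and $s\ge1$. Let $v$ be the prefix generated so far, with $|v|<n$. For a nonempty continuation $\sigma$, put
\[
S(\sigma):=\ln\frac{r_P(v\sigma)}{r_P(v)},\qquad
w(\sigma):=\frac{e^{(S(\sigma)-L)/s}}{n^2},\qquad
F(\sigma):=1+\sum_{u=1}^{|\sigma|}w(\sigma_{1:u}),
\]
and let $F=1$ on the empty string. Draw bits from $P(\cdot\,|v)$ one at a time. After drawing $\sigma$, end the segment with probability $w(\sigma)/F(\sigma)$, or with probability $1$ if $|v\sigma|=n$. Then replace $v$ by $v\sigma$, and repeat until $|v|=n$.
\end{definition}

The probability of continuing past $\sigma$ telescopes to $1/F(\sigma)$ when $|v\sigma|<n$. Hence the next segment has law
\begin{equation}\label{eq:mu}
\mu(\sigma)=P(\sigma|v)\,g(\sigma),\qquad
g(\sigma):=\begin{cases}
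\dfrac{w(\sigma)}{F(\sigma^-)F(\sigma)},&|v\sigma|<n,\\[2mm]
1/F(\sigma^-),&|v\sigma|=n.
\end{cases}
\end{equation}
This law can be sampled and evaluated in $O(n)$ steps. Primed symbols will denote the same objects for a second law $P'$.

The public proposal for a segment after $\tau$ bits is the following law $\nu_\tau$. Its length is $n-\tau$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,n-\tau\}$. Given the length, its bits are uniform. Thus
\begin{equation}\label{eq:nu}
\nu_\tau(\sigma)\ge 2^{-|\sigma|}/(2n).
\end{equation}

\textbf{Sequential private representation. }
The parameters are $\eta\in(0,1]$, $\delta_0\in(0,1/2]$ and $\lambda\ge1$. Set
\[
s=2100\lambda,\quad \beta=\frac{\delta_0^3}{200n^3},\quad L=\frac{2s}{\eta}\ln\frac{n^2}{\beta},\quad
R_0=4ne^L\Big(\frac{n^2}{\beta}\Big)^{s},\quad R=\frac{2R_0}{\beta},\quad N=\Big\lceil\frac1\beta\Big\rceil .
\]
The shared randomness consists of one table for each $\tau\in\{0,\dots,n-1\}$. Its entries $Y_{\tau,i,k}\sim\nu_\tau$ are independent, with rows $i\ge1$ and columns $k\le N$. Starting from the empty prefix $v$, the parties repeat the following steps with $\tau=|v|$ until $|v|=n$. Call $\sigma$ \emph{heavy} if $\mu(\sigma)>R\nu_\tau(\sigma)/2$.
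\begin{enumerate}
\item The encoder privately draws $\sigma\sim\mu$. If $\sigma$ is heavy, it sends a flag bit, followed by $|\sigma|$ and $\sigma$.
\item Otherwise it discards this draw. For $i=1,2,\dots$, it privately picks a uniform column $k$, and accepts $\sigma=Y_{\tau,i,k}$ with probability
\[
\varphi(\sigma):=\frac{\mu(\sigma)}{R\,\nu_\tau(\sigma)}\,\one\{\sigma\text{ is not heavy}\}.
\]
At the first acceptance, it sends the other flag bit and $(i,k)$.
\item Both parties append the indicated segment to $v$.
\end{enumerate}
The encoder inspects only one secret entry in each row. The other entries hide the information carried by a rejection.

The first result concerns exactness, size and time. The proof is in Appendix~\ref{app:size}.

\begin{theorem}[Compression size and running time of SPR]\label{thm:size}
For every $P$, SPR is exact, runs in expected time $(n/\delta_0)^{O(\lambda/\eta)}$, and has size at most
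\[
(1+\eta)\,D(P\Vert Q)+O\Big(\frac\lambda\eta\ln\frac n{\delta_0}\Big).
\]
\end{theorem}

If the input $X$ is random and the marginal of $Z$ can serve as $Q_0$ in Lemma~\ref{lem:lift}, the leading term is $(1+\eta)I(X;Z)$ on average. Every exact compressor needs at least $I(X;Z)$ \cite{hjmr,sfrl}.

We turn to privacy. Let $\sigma_1,\dots,\sigma_J$ be the segments drawn under $P$, let $Z$ be their concatenation, and let $\ell=\ln(P(Z)/P'(Z))$. By \eqref{eq:mu}, the privacy loss of the list of segments is $\ell+y$, where
\[
y:=\sum_{j=1}^J\ln\frac{g(\sigma_j)}{g'(\sigma_j)}
\]
and each term is evaluated at its own prefix. Composition would bound $y$ by a quantity growing with $J$. The following bound, proved in Appendix~\ref{app:cuts}, does not involve $J$.

\begin{lemma}[Leakage of the cuts]\label{lem:cuts}
If $\lambda\ge1$ and $s\ge2100\lambda$, then for all $P$ and $P'$,
\[
\E\big[\one\{\ell<\infty\}\,e^{\lambda y-\ell/2}\big]\le1 .
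\]
\end{lemma}

The reason is that each segment lowers the mean of $e^{-\ell/2}$ by an amount proportional to a squared Hellinger distance. The cut raises it by only $O(\lambda/s)$ times the same amount. Adding the leakage of the tables gives the main privacy result.

\begin{theorem}[Privacy loss of SPR]\label{thm:loss}
Let $P,P'$ be arbitrary, let $\cL$ be the privacy loss of $V_P$ against $V_{P'}$, and let $\ell$ be the privacy loss of the decoded output. Put $\kappa=1+1/(2\lambda)$. There is an event $G$ with $V_P(G)\ge1-\delta_0$ such that
\begin{equation}\label{eq:master}
\E_{V_P}\big[\one_{G\cap\{\ell<\infty\}}\,e^{\lambda(\cL-\kappa\ell-\delta_0)}\big]\le1 .
\end{equation}
In particular, $\Pr(\cL>\kappa\ell+\delta_0+t/\lambda)\le e^{-t}+\delta_0$ for all $t>0$.
\end{theorem}

\begin{corollary}[R\'enyi DP and $(\varepsilon,\delta)$-DP of SPR]\label{cor:dp}
For every mechanism and neighbor relation:
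\begin{enumerate}
\item Let $\alpha>1$ and $\lambda=2\alpha/\eta$. If the mechanism is $((1+\eta)\alpha,\varepsilon,0)$-R\'enyi DP, then the compressed mechanism is $(\alpha,(1+\eta)\varepsilon+\delta_0,\delta_0)$-R\'enyi DP.
\item Let $\delta_0\le\eta\varepsilon/4$ and $\lambda=\eta^{-1}(1+4\varepsilon^{-1}\ln(1/\delta_0))$. If the mechanism is $(\varepsilon,\delta)$-DP, then the compressed mechanism is $((1+\eta)\varepsilon,(1+\eta)\delta+2\delta_0)$-DP.
\end{enumerate}
\end{corollary}

Both proofs are in Appendix~\ref{app:loss}. For fixed $\eta$ and $\alpha$, the running time in the first part is polynomial in $n/\delta_0$. In the second part, it is polynomial when $\varepsilon=\Omega(\ln(1/\delta_0))$, and quasi-polynomial when $\varepsilon$ is constant. PPR can also bring its privacy factor close to one under approximate DP \cite[Theorem 4.8]{ppr}. Its size bound then has an additive term larger than $1/\delta_0$, whereas the term here is polylogarithmic in $1/\delta_0$.

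\section{Pure Local Differential Privacy}\label{sec:local}

In the local model, the failure probability can be removed. Suppose that, for a public constant $a$,
\begin{equation}\label{eq:env}
aQ\le P_x\le ae^{\varepsilon}Q\qquad\text{for all }x.
\end{equation}
This implies $\varepsilon$-local DP. Conversely, every $\varepsilon$-local DP mechanism satisfies \eqref{eq:env} relative to the proposal proportional to $\inf_xP_x$. It also satisfies \eqref{eq:env} with $2\varepsilon$ relative to any $P_{x_0}$. We state the result for uniform $Q$. The lifting in Appendix~\ref{app:lift} extends it to proposals with computable, positive, dyadic next-symbol probabilities.

\begin{theorem}[Pure local DP in polynomial time]\label{thm:local}
Let $\eta\in(0,1]$, and suppose that \eqref{eq:env} holds with $\varepsilon\le n$. There is an exact compressor with worst-case running time $n^{O(1/\eta)}$ and size at most $(1+\eta)D(P_x\Vert Q)+O(\eta^{-1}\ln n)$. For every value of the shared randomness, its message satisfies pure $((1+\eta)\varepsilon+12\ln n)$-local DP.
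\end{theorem}

The proof is in Appendix~\ref{app:local}. If $\varepsilon\ge12\eta^{-1}\ln n$, the privacy parameter is at most $(1+2\eta)\varepsilon$. For smaller $\varepsilon$, the quantity $e^\varepsilon$ is already $n^{O(1/\eta)}$. So the guarantee is multiplicative throughout the range in which exponential time is an obstacle.

\section{The Price of Pure Central and Metric Privacy}\label{sec:pure}

Define
\[
\cP_I:=\{P:\ e^{-I}Q\le P\le e^IQ\},\qquad d_\infty(P,P'):=\max_z\Big|\ln\frac{P(z)}{P'(z)}\Big| .
\]
Consider the mechanism whose input is a law $P\in\cP_I$ and whose output is a sample of $P$. It is metric private for $d_\infty$, and it is $\varepsilon$-DP when neighbors are the pairs at distance at most $\varepsilon$. Its output carries at most $I$ nats about its input. Section~\ref{sec:app} gives a version with ordinary databases.

\begin{definition}[Inflation]
A compressor has \emph{inflation $C$ at level $\varepsilon$} on $\cP_I$ if $V_P\le e^{C\varepsilon}V_{P'}$ for all $P,P'\in\cP_I$ with $d_\infty(P,P')\le\varepsilon$.
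\end{definition}

PPR has constant inflation at every level. The next theorem, proved in Appendix~\ref{app:lower}, shows that this property forces exponential time.

\begin{theorem}[Pure privacy needs exponential time]\label{thm:lower}
Let $0<\varepsilon\le1$, $C\ge1$, $T\ge1$ and $11C\ln(88C)\le I\le n/4$. Suppose that a compressor has inflation $C$ at level $\varepsilon$ on $\cP_I$. Suppose also that, for every $P\in\cP_I$, its output is within total variation distance $1/4$ of $P$, its size is at most $n/(200C)$ bits, and it makes at most $T$ prefix queries in expectation. Then
\[
T\ \ge\ \frac1{23}\exp\Big(\frac{I}{22\,C}\Big).
\]
\end{theorem}

The theorem places no restriction on the form of the code or on the computation between queries. For a matching scheme, we apply PPR to the segments of Definition~\ref{def:cuts}. See Appendix~\ref{app:upper} for the proofs of the next two statements.

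\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $I\ge1$ and $m\in\{1,\dots,n\}$. There is an exact compressor on $\cP_I$ with inflation $98m$ at every level, size $O(I+m\ln n)$, and $O(n^5e^{I/m})$ expected prefix queries.
\end{theorem}

\begin{corollary}[Trade-off between time and pure privacy]\label{cor:trade}
There is an absolute constant $c$ such that the following holds for large $n$. Let $\ln n\le I\le n^{1/3}$, $T\ge n^6$ and $0<\varepsilon\le1$, and fix a size budget between $cI$ and $\sqrt n$. Among exact compressors on $\cP_I$ that meet this budget with at most $T$ expected queries, the least inflation at level $\varepsilon$ is
\[
\Theta\big(1+I/\ln T\big).
\]
\end{corollary}

\section{Applications to the Exponential Mechanism}\label{sec:app}

\textbf{Spanning trees. }
Fix a connected graph with $d$ edges and private edge weights $x$. The exponential mechanism \cite{mt07} selects a spanning tree $z$ with probability $P_x(z)\propto\exp(\frac\varepsilon2\sum_{e\in z}x_e)$. It is $\varepsilon$-DP for neighbors with $\Vert x-x'\Vert_1\le1$. The edge indicators are dependent, but the matrix-tree theorem computes their conditional probabilities. Take $Q_0=P_0$ in Lemma~\ref{lem:lift}. For fixed $\alpha$ and $\eta$, SPR transmits an exact sample in time $\mathrm{poly}(d/\delta_0)$, with size $(1+\eta)D(P_x\Vert P_0)+O_{\alpha,\eta}(\ln(d/\delta_0))$ and $(\alpha,(1+\eta)\varepsilon+\delta_0,\delta_0)$-R\'enyi DP.

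\textbf{Cap mechanisms. }
For $x,z\in\{\pm1\}^n$, let $P_x(z)\propto\exp(\varepsilon\one\{\langle x,z\rangle\ge\gamma\})$. Such mechanisms are used for locally private mean estimation with large $\varepsilon$ \cite{bdfkr}. The normalizing constant does not depend on $x$, so \eqref{eq:env} holds. Prefix probabilities are given by binomial tails, so Theorem~\ref{thm:local} gives a polynomial-time compressor.

\textbf{Arbitrary scores. }
Let a database consist of $k=\lceil4I/\varepsilon\rceil+1$ records $f_i:\{0,1\}^n\to[-1,1]$, and let $P_x(z)\propto\exp(\frac\varepsilon4\sum_if_i(z))$. This mechanism is $\varepsilon$-central DP. Any $P,P'\in\cP_I$ with $d_\infty(P,P')\le\varepsilon/4$ arise from neighboring databases. Indeed, let the first $k-1$ records equal $\frac{4}{\varepsilon(k-1)}\ln r_P$, and let the last be $0$ or $\frac4\varepsilon\ln(P'/P)$. A prefix-query compressor that keeps this mechanism $C\varepsilon$-DP therefore has inflation $4C$ at level $\varepsilon/4$, and Theorem~\ref{thm:lower} applies to it.

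\section{Limitations}

The exponents in Theorem~\ref{thm:size} are far too large for practical use. The theorem settles a complexity question, and we have not optimized its constants. For $(\varepsilon,\delta)$-DP with constant $\varepsilon$ and inverse-polynomial $\delta$, we obtain only quasi-polynomial time. Our schemes require finite outputs and exact prefix probabilities, and they pay $\eta D(P\Vert Q)$ in size. PPR has none of these restrictions.

Theorem~\ref{thm:lower} is a query lower bound, and its hard inputs have long descriptions. It does not exclude fast compressors that use other structure of a particular mechanism. Finally, the view does not include the encoder's running time.

\section{Conclusion}

Mechanisms with computable next-symbol probabilities can be compressed exactly, at nearly optimal size and in polynomial time, under approximate R\'enyi DP. The same holds under pure local DP, given a tractable lower envelope. Under pure central or metric DP, a black-box compressor must trade privacy against time, with best inflation $\Theta(1+I/\ln T)$. The main remaining question is whether $(\varepsilon,\delta)$-DP at constant $\varepsilon$ admits time polynomial in $n/\delta$.

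\begin{thebibliography}{99}\small
\bibitem{at20} E.~Agustsson and L.~Theis. Universally quantized neural compression. NeurIPS, 2020.
\bibitem{blanket} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
\bibitem{bl26} J.~Bang and S.~Lee. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.
\bibitem{bbcr} B.~Barak, M.~Braverman, X.~Chen and A.~Rao. How to compress interactive communication. STOC, 2010.
\bibitem{bs15} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
\bibitem{bdfkr} A.~Bhowmick, J.~Duchi, J.~Freudiger, G.~Kapoor and R.~Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
\bibitem{bns18} M.~Bun, J.~Nelson and U.~Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.
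\bibitem{bs16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dnrrv} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum and S.~Vadhan. On the complexity of differentially private data release. STOC, 2009.
\bibitem{ft21} V.~Feldman and K.~Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.
\bibitem{fg26} G.~Flamich and D.~G\"und\"uz. Data compression with stochastic codes. arXiv:2602.07635, 2026.
\bibitem{dipp} G.~Flamich, \"O.~S.~G\"uner, Y.~Liu and D.~G\"und\"uz. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.
\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. IEEE Trans.\ Inf.\ Theory, 2010.
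\bibitem{havasi} M.~Havasi, R.~Peharz and J.~M.~Hern\'andez-Lobato. Minimal random code learning. ICLR, 2019.
\bibitem{hss25} Q.~Hillebrand, V.~Suppakitpaisarn and T.~Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv:2506.20234, 2025.
\bibitem{jr13} M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM J.\ Comput., 2013.
\bibitem{sfrl} C.~T.~Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans.\ Inf.\ Theory, 2018.
\bibitem{ppr} Y.~Liu, W.-N.~Chen, A.~\"Ozg\"ur and C.~T.~Li. Universal exact compression of differentially private mechanisms. NeurIPS, 2024. arXiv:2405.20782.
\bibitem{mt07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. CSF, 2017.
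\bibitem{rpk26} J.~Rowan, B.~Phan and A.~Khisti. Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067, 2026.
\bibitem{shah22} A.~Shah, W.-N.~Chen, J.~Ball\'e, P.~Kairouz and L.~Theis. Optimal compression of locally differentially private mechanisms. AISTATS, 2022.
\bibitem{sbpw24} S.~Sriramu, R.~Barsz, E.~Polito and A.~Wagner. Fast channel simulation via error-correcting codes. NeurIPS, 2024.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Let $b=\lceil\log_2(2d|\cA|)\rceil$. Replace each next-symbol probability $q$ of $Q_0$ by the least multiple of $2^{-b}$ that exceeds $(1-\frac1{2d})q$. The new values sum to at most one, and we give the remainder to a fixed symbol. After prefixes of probability zero, start from any next-symbol law. This defines a law $Q_1$ of full support with $Q_1\ge(1-\frac1{2d})^dQ_0\ge Q_0/2$. If the probabilities are already positive multiples of $2^{-b}$ for some $b$, one may use that $b$ and take $Q_1=Q_0$.

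Let $\Phi$ sample from $Q_1$ by inverting the conditional distribution functions, using $b$ bits per symbol. Put
\[
P^\uparrow(\omega):=2^{-n}\,P(\Phi(\omega))/Q_1(\Phi(\omega)).
\]
The image of $P^\uparrow$ is $P$, likelihood ratios are preserved, and $D(P^\uparrow\Vert Q)=D(P\Vert Q_1)\le D(P\Vert Q_0)+\ln 2$.

Suppose a prefix $v$ consists of $j<d$ full blocks, which determine $z_{1:j}$, followed by a possibly empty partial block. Let $q_c$ be the fraction of completions of that block that produce the symbol $c$. It is found by intersecting two intervals. Then
\[
r_{P^\uparrow}(v)=\frac{P(z_{1:j})}{Q_1(z_{1:j})}\sum_{c\in\cA}q_c\,\frac{P(c|z_{1:j})}{Q_1(c|z_{1:j})},
\]
which is computable in the stated time. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

We first record three properties of soft cuts. Write $\nu=\nu_{|v|}$, let $S_j$ be the value of $S$ on the $j$-th segment, and let $\Gamma:=\sum_{j<J}(L-S_j)_+$.

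\begin{lemma}\label{lem:basic}
Let $L>0$, $s\ge1$, $\beta\in(0,1)$ and $R_0=4ne^L(n^2/\beta)^s$.
\begin{enumerate}
\item At every prefix of positive probability, $\mu\{\sigma:\mu(\sigma)>R_0\nu(\sigma)\}\le\beta$.
\item If $s=1$, then $\mu\le4n^3e^L\nu$ everywhere.
\item $\E\Gamma\le s/n$ and $\E J\le1+(D(P\Vert Q)+\E\Gamma+\ln n)/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $P(\sigma|v)=2^{-|\sigma|}e^{S(\sigma)}$ and $g(\sigma)\le1/F(\sigma^-)$. By \eqref{eq:nu},
\[
\mu(\sigma)/\nu(\sigma)\le2n\,e^{S(\sigma)}/F(\sigma^-).
\]
If $|\sigma|=1$, this is at most $4n$. Otherwise $S(\sigma)\le S(\sigma^-)+\ln2$, so
\[
\mu(\sigma)/\nu(\sigma)\le4ne^L\,\big(n^2w(\sigma^-)\big)^s/F(\sigma^-).
\]
Part 2 follows from $w\le F$. For part 1, the inequality $\mu(\sigma)>R_0\nu(\sigma)$ forces $w(\sigma^-)>1/\beta$. Draw the whole continuation of $v$ first, and then the cut. The segment must continue past the first position at which $w>1/\beta$. This has probability at most $1/F<\beta$.

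For part 3, at each of the fewer than $n$ interior positions, the conditional probability of a cut is at most $w$. Since $w\cdot(L-S)_+\le s/n^2$, we get $\E\Gamma\le s/n$. Next,
\[
\ln r_P(Z)=\sum_{j\le J}S_j\ge(J-1)L-\Gamma+S_J,
\qquad
-S_J\le\ln\sum_{\tau=0}^{n-1}\frac{r_P(Z_{1:\tau})}{r_P(Z)} .
\]
Each ratio in the last sum has mean at most one under $P$. Jensen's inequality gives $\E[-S_J]\le\ln n$. Taking expectations in the first inequality finishes the proof.
\end{proof}

\emph{Exactness.} When table $\tau$ is reached, only tables of smaller index have been used, so it is independent of the past. Let $h$ be the $\mu$-probability of the heavy segments. Since $R/2\ge R_0$, we have $h\le\beta$. Each round of Step 2 accepts with probability
\[
p:=\E_\nu\varphi=(1-h)/R .
\]
A segment that is not heavy is therefore sent with probability $(1-h)\nu(\sigma)\varphi(\sigma)/p=\mu(\sigma)$. A heavy one is sent in Step 1 with probability $\mu(\sigma)$. Thus the segments follow Definition~\ref{def:cuts}, and $Z\sim P$.

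\emph{Running time.} A segment takes $(1-h)/p=R$ rounds in expectation, and a round takes $O(n)$ steps. The total is $O(n^2R)=(n/\delta_0)^{O(\lambda/\eta)}$.

\emph{Size.} Divide $i-1$ by $2^{\lceil\log_2R\rceil}$. Send the quotient in unary, and send the remainder and $k$ in binary. Step 1 contributes at most $\beta(n+\lceil\log_2n\rceil)\le1$ bit in expectation, apart from the flag. Given the past, a segment therefore costs at most $\log_2(RN)+6$ bits in expectation. In nats, this is at most
\[
L+s\ln\frac{n^2}\beta+\ln\frac{16n}{\beta^2}+6\ln2\ \le\ L+2s\ln\frac{n^2}\beta=(1+\eta)L .
\]
By Lemma~\ref{lem:basic}, the size is at most $(1+\eta)L\,\E J\le(1+\eta)(D(P\Vert Q)+L+s+\ln n)$. \qed

\section{Proof of Lemma~\ref{lem:cuts}}\label{app:cuts}

We may assume that $P$ and $P'$ have full support. Indeed, the expectation is a finite sum of nonnegative terms, indexed by segmented strings with $P(z)P'(z)>0$. Each such term is continuous as we mix both laws with a vanishing multiple of $Q$.

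Fix a prefix $v$ and consider one segment $\sigma\sim\mu$. Put
\[
\Delta_u:=\ln\frac{P(\sigma_{1:u}|v)}{P'(\sigma_{1:u}|v)},\qquad X_u:=e^{-\Delta_u},\qquad X:=X_{|\sigma|},\qquad \Delta^*:=\max_{u\le|\sigma|}|\Delta_u| .
\]
In this appendix, $y=\ln(g(\sigma)/g'(\sigma))$ denotes the contribution of this one segment. We prove that
\begin{equation}\label{eq:onestep}
\E\big[\sqrt X\,e^{\lambda y}\big]\le1 .
\end{equation}
The product of the variables $X$ over all segments is $e^{-\ell}$. So the lemma follows from \eqref{eq:onestep} by conditioning on the earlier segments and iterating at most $n$ times.

Let $\mathcal F_u$ be generated by the first $u$ bits and cut decisions, and freeze all processes when the segment ends. Then $(X_u)$ is a positive martingale with $X_0=1$ and final value $X$. Define
\[
H:=\E(1-\sqrt X)^2=2-2\,\E\sqrt X .
\]
We have $w(\sigma_{1:u})/w'(\sigma_{1:u})=e^{\Delta_u/s}$. Each of the at most three factors of $g$ in \eqref{eq:mu} therefore changes by a factor within $e^{\pm\Delta^*/s}$ when $P$ is replaced by $P'$. With $\theta:=3\lambda/s\le1/700$, this gives
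\begin{equation}\label{eq:y}
|\lambda y|\le\theta\Delta^* .
\end{equation}

\emph{Step 1: a maximal inequality.} We claim that
\begin{equation}\label{eq:max}
\E\min\{\Delta^*,1\}^2\le100H .
\end{equation}
Let $\xi=|1-\sqrt X|$, $A_1=\max_u\E[\xi|\mathcal F_u]$ and $A_2=\max_u\E[\xi^2|\mathcal F_u]$. Since $|X-1|\le2\xi+\xi^2$, we have $\max_u|X_u-1|\le2A_1+A_2$. Since $|\ln x|\le2|x-1|$ whenever $|x-1|\le1/2$,
\[
\min\{\Delta^*,1\}\le\min\{4A_1+2A_2,1\}\le4A_1+\min\{2A_2,1\}.
\]
Doob's inequalities give $\E A_1^2\le4H$ and $\Pr(2A_2>x)\le2H/x$. The latter implies
\[
\E\min\{2A_2,1\}^2\le\int_0^12x\cdot\frac{2H}x\,\mathrm dx=4H .
\]
The $L^2$ norm of $\min\{\Delta^*,1\}$ is thus at most $8\sqrt H+2\sqrt H$, which proves \eqref{eq:max}.

\emph{Step 2: the event $\Delta^*>1$.} For $x\ge1$, let $\psi(x)=\E[\sqrt X\,\one\{\Delta^*>x\}]$. On $\{\Delta^*>x\}$, let $u$ be the first index with $|\Delta_u|>x$. At that index,
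\[
\frac{(1-\sqrt{X_u})^2}{\sqrt{X_u}}=e^{|\Delta_u|/2}\big(1-e^{-|\Delta_u|/2}\big)^2\ge\frac{e^{x/2}}{6.5}.
\]
The function $\sqrt t$ is concave and $(1-\sqrt t)^2$ is convex. Optional stopping and Jensen's inequality, each used twice, give
\[
\psi(x)\le\E\big[\sqrt{X_u}\,\one\{\Delta^*>x\}\big]\le6.5e^{-x/2}\,\E\big[(1-\sqrt{X_u})^2\one\{\Delta^*>x\}\big]\le6.5He^{-x/2}.
\]
Consequently,
\[
\E\big[\sqrt X e^{\Delta^*/4}\one\{\Delta^*>1\}\big]=e^{1/4}\psi(1)+\int_1^\infty\tfrac14e^{x/4}\psi(x)\,\mathrm dx\le13e^{-1/4}H\le11H .
\]
By \eqref{eq:y} and convexity, $e^{\lambda y}-1\le e^{\theta\Delta^*}-1\le4\theta e^{\Delta^*/4}$. Hence
\begin{equation}\label{eq:large}
\E\big[\sqrt X(e^{\lambda y}-1)\one\{\Delta^*>1\}\big]\le44\theta H .
\end{equation}

\emph{Step 3: the event $E=\{\Delta^*\le1\}$.} On $E$, the bound $e^t\le1+t+t^2$ for $|t|\le1$ gives
\[
e^{\lambda y}-1+\lambda(e^{-y}-1)\le(\lambda^2+\lambda)y^2\le2\theta^2(\Delta^*)^2 .
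\]
Also $|\sqrt X-1|\le\Delta^*$ and $|e^{\lambda y}-1|\le2\theta\Delta^*$ on $E$. Therefore
\begin{equation}\label{eq:small}
\sqrt X(e^{\lambda y}-1)\le\lambda(1-e^{-y})+3\theta(\Delta^*)^2\qquad\text{on }E.
\end{equation}
To control the first-order term, note that $\mu^\circ(\sigma):=\mu(\sigma)e^{-y}=P(\sigma|v)g'(\sigma)$ is a probability distribution. It draws the bits from $P$ and cuts by the rule of $P'$. Hence
\[
\E[(1-e^{-y})\one_E]=\mu(E)-\mu^\circ(E)=\mu^\circ(E^c)-\mu(E^c).
\]
Let $\pi$ range over the continuations of $v$ on which $|\Delta_u|$ first exceeds $1$ at the last position. Then
\[
\mu(E^c)=\sum_\pi\frac{P(\pi|v)}{F(\pi^-)},\qquad \mu^\circ(E^c)=\sum_\pi\frac{P(\pi|v)}{F'(\pi^-)} .
\]
Along $\pi^-$ we have $|\Delta_u|\le1$, so $F(\pi^-)\le e^{1/s}F'(\pi^-)$. It follows that
\[
\lambda\,\E[(1-e^{-y})\one_E]\le\lambda(e^{1/s}-1)\mu(E^c)\le\theta\mu(E^c).
\]
Together with \eqref{eq:small} and \eqref{eq:max}, this gives
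\[
\E\big[\sqrt X(e^{\lambda y}-1)\one_E\big]\le3\theta\,\E\min\{\Delta^*,1\}^2\le300\theta H .
\]
Adding \eqref{eq:large} and $\E\sqrt X=1-H/2$, we obtain $\E[\sqrt Xe^{\lambda y}]\le1-H/2+344\theta H\le1$. This is \eqref{eq:onestep}. \qed

\section{Proofs of Theorem~\ref{thm:loss} and Corollary~\ref{cor:dp}}\label{app:loss}

Run SPR on $P$, and consider a segment that starts at a prefix $v$ with $P'(v)>0$. Let $\bar\varphi_i$ be the average of $\varphi$ over the $N$ entries in row $i$ of the current table. Given the table and the past, the pair $(i,k)$ is sent with probability
\begin{equation}\label{eq:msg}
(1-h)\,\frac{\varphi(Y_{\tau,i,k})}N\prod_{j<i}(1-\bar\varphi_j).
\end{equation}
The same formula holds for $P'$, with primes. If Step 2 accepts in row $i$, define the contribution of the rejected rows by
\[
\rho:=\prod_{j<i}\frac{1-\bar\varphi_j}{1-\bar\varphi'_j}.
\]

We first show that $\rho$ is close to one. Recall that $0\le\varphi,\varphi'\le1/2$, and that their means $p,p'$ lie in $[(1-\beta)/R,1/R]$. In particular, $\E_\nu(\varphi-\varphi')^2\le(p+p')/2\le1/R$. For a row of independent entries,
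\[
\chi:=\E\frac{(\bar\varphi-\bar\varphi')^2}{1-\bar\varphi'}\le2\Big((p-p')^2+\frac1{RN}\Big)\le\frac{4\beta}R .
\]
The identity $a^2/b=2a-b+(a-b)^2/b$ gives $\E[(1-\bar\varphi)^2/(1-\bar\varphi')]=1-2p+p'+\chi$. The rows are independent. So, conditionally on the past and on entering Step 2,
\begin{align*}
\E\rho&=\sum_{i\ge1}p\,(1-2p+p'+\chi)^{i-1}=\frac p{2p-p'-\chi}\le\frac1{1-6\beta}\le1+12\beta,\\
\E\rho^{-1}&=\sum_{i\ge1}p\,(1-p')^{i-1}=\frac p{p'}\le1+2\beta .
\end{align*}
Since $(\ln\rho)^2\le\rho+\rho^{-1}-2$, we get $\Pr(\ln\rho>\gamma)\le14\beta/\gamma^2$. Take $\gamma=\delta_0/(2n)$.

Call the segment $\sigma$ \emph{bad} if $\mu(\sigma)>R_0\nu(\sigma)$, or if $\mu'(\sigma)>\mu(\sigma)/\beta$, or if it is sent in Step 2 with $\ln\rho>\gamma$. By Lemma~\ref{lem:basic}, Markov's inequality and the last bound, this has conditional probability at most $2\beta+14\beta/\gamma^2\le\delta_0/n$. Let $G$ be the event that no segment starting at a prefix with $P'(v)>0$ is bad. It is determined by the view, and $V_P(G)\ge1-\delta_0$.

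A segment that is not bad satisfies $\max\{\mu(\sigma),\mu'(\sigma)\}\le R_0\nu(\sigma)/\beta=R\nu(\sigma)/2$. So it is heavy for neither law, and it was sent in Step 2. By \eqref{eq:msg}, the likelihood ratio of its message is
\[
\frac{\mu(\sigma)}{\mu'(\sigma)}\cdot\frac{1-h}{1-h'}\cdot\rho\ \le\ \frac{\mu(\sigma)}{\mu'(\sigma)}\,e^{2\beta+\gamma}.
\]
The law of $U$ is the same under $P$ and $P'$, and $n(2\beta+\gamma)\le\delta_0$. Multiplying over the segments gives $\cL\le\ell+y+\delta_0$ on $G\cap\{\ell<\infty\}$. On this event,
\[
\lambda(\cL-\kappa\ell-\delta_0)\le\lambda y-\ell/2 .
\]
The segments follow Definition~\ref{def:cuts} exactly, so Lemma~\ref{lem:cuts} gives \eqref{eq:master}. The tail bound follows from Markov's inequality. This proves Theorem~\ref{thm:loss}.

For the first part of Corollary~\ref{cor:dp}, the hypothesis implies $\ell<\infty$ almost surely. Put $b=\alpha-1$ and $b'=\kappa b/(1-b/\lambda)$. With $\lambda=2\alpha/\eta$,
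\[
(1+\eta)\Big(1-\frac b\lambda\Big)=1+\frac{\eta(1-\eta)}2+\frac{\eta(1+\eta)}{2\alpha}\ge\kappa .
\]
Hence $1+b'\le(1+\eta)\alpha$. R\'enyi divergence is nondecreasing in its order, so $\E e^{b'\ell}\le e^{b'\varepsilon}$. By H\"older's inequality and \eqref{eq:master},
\[
\E\big[\one_Ge^{b\cL}\big]=e^{b\delta_0}\,\E\Big[\one_G\big(e^{\lambda(\cL-\kappa\ell-\delta_0)}\big)^{b/\lambda}e^{\kappa b\ell}\Big]\le e^{b\delta_0}\big(\E e^{b'\ell}\big)^{1-b/\lambda}\le e^{b(\kappa\varepsilon+\delta_0)} .
\]
Since $\kappa\le1+\eta$, the claim follows.

For the second part, let $\varepsilon'=\kappa\varepsilon+\delta_0+\lambda^{-1}\ln(1/\delta_0)$. The choice of parameters gives $\varepsilon'\le(1+\eta)\varepsilon$. By the tail bound, $\cL-\varepsilon'\le\kappa(\ell-\varepsilon)$ outside an event of probability $2\delta_0$. Using $1-t^\kappa\le\kappa(1-t)$ on $[0,1]$,
\[
\E\big(1-e^{\varepsilon'-\cL}\big)_+\le2\delta_0+\kappa\,\E\big(1-e^{\varepsilon-\ell}\big)_+\le2\delta_0+\kappa\delta ,
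\]
as required. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Write $P=P_x$. Condition \eqref{eq:env} implies $e^{-\varepsilon}\le a\le1$. Decompose
\[
P=\frac a2\,Q+\Big(1-\frac a2\Big)\tilde P .
\]
Then $\tilde P$ is a distribution with $r_{\tilde P}\le e^B$, where $B:=\ln(2ae^\varepsilon)\in[\ln2,\varepsilon+\ln2]$. One prefix query to $P$ answers a prefix query to $\tilde P$. Set
\[
L_0=14\eta^{-1}\ln n,\qquad m=\lceil B/L_0\rceil,\qquad L=B/m,\qquad R=4ne^L,
\]
and let $N$ be the least power of two that is at least $R(\varepsilon+\ln(8n))$. Since $\varepsilon\le n$, we have $N\le24n^2e^L$, so $\ln N\le L+7\ln n$.

Cut a sample of $\tilde P$ deterministically: a segment ends as soon as $S>L$, with $S$ computed from $\tilde P$, or when the string ends. Each segment except the last raises $\ln r_{\tilde P}$ by more than $L$, so there are at most $m$ segments. Each has $S\le L+\ln2$. By \eqref{eq:nu}, the law $\mu$ of the next segment satisfies $\mu\le R\nu_\tau$.

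The shared randomness consists of a list of $N$ independent samples of $\nu_\tau$ for each $\tau$, and an independent string $Z_0\sim Q$. A message is a flag bit followed either by nothing, written $\bot$, or by a sequence of list indices whose segments make up $n$ bits. The message $\bot$ is decoded as $Z_0$. Put
\[
f=(1-1/R)^N\le\frac a{8n},\qquad q=\frac{1-a/2}{(1-f)^n}\le\frac{1-a/2}{1-a/8}\le1-\frac{3a}8 .
\]
The encoder privately chooses one of three branches.
\begin{enumerate}
\item With probability $a/4$, it sends uniformly random indices until the string is complete.
\item With probability $q$, it makes an \emph{attempt}. For each segment, it scans the current list, accepts each entry with probability $\mu/(R\nu_\tau)$, and keeps the first accepted index. The attempt fails if a list is exhausted. If the string is completed with $J$ segments, the attempt succeeds with probability $(1-f)^{n-J}$. The encoder sends the indices on success, and $\bot$ on failure.
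\item With the remaining probability, which is at least $a/8$, it sends $\bot$.
\end{enumerate}
The running time is $O(n^2N)=n^{O(1/\eta)}$.

\emph{Exactness.} A scan returns $\sigma$ with probability $(1-f)\mu(\sigma)$. So a successful attempt with output $z$ has total probability $q(1-f)^n\tilde P(z)=(1-a/2)\tilde P(z)$. The first branch gives a uniform output. So does $\bot$, because the encoder never reads $Z_0$. Hence $Z\sim P$.

\emph{Privacy.} Fix the shared randomness. For every input, $\bot$ has probability in $[a/8,1]$. A valid sequence of $J\le m$ indices has probability in $[(a/4)N^{-m},1]$. A longer valid sequence arises only from the first branch, so its probability does not depend on the input. The privacy parameter is therefore at most
\[
\ln\frac8a+m\ln N\le\varepsilon+\ln16+7m\ln n\le\varepsilon+\ln16+7\ln n+\frac{\eta B}2\le(1+\eta)\varepsilon+12\ln n .
\]

\emph{Size.} In the first branch, each segment completes the string with probability at least $1/2$, so the expected cost is $O(L_0)$. If $m=1$, a successful attempt also costs $O(L_0)$. If $m\ge2$, then $L\ge L_0/2$, so $\ln N\le(1+\eta)L$. The proof of part 3 of Lemma~\ref{lem:basic} applies with $\Gamma=0$. Successful attempts thus contribute at most
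\[
(1-a/2)(1+\eta)\big(D(\tilde P\Vert Q)+L+\ln n\big).
\]
Finally, $(1-a/2)r_{\tilde P}\le r_P$ and $r_{\tilde P}\le2r_P$ give
\[
(1-a/2)D(\tilde P\Vert Q)\le\E_Q\big[r_P\,(\ln(2r_P))_+\big]\le D(P\Vert Q)+\ln2+1/e ,
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We fix the shared randomness and build one input that favors a sparse random part of the decoder's codebook. For each favored codeword there is a nearby input that looks typical to a fast encoder, and on which that codeword is likely. Pure privacy transfers all these probabilities to the one input. Unless $T$ is large, they sum to more than one.

\emph{Step 1: group privacy.} Let $P,P'\in\cP_I$ and $d=d_\infty(P,P')$. The laws $P_t=(P+e^tP')/(1+e^t)$, for $t\in[-\infty,\infty]$, lie in $\cP_I$ and join $P$ to $P'$. With $\phi(t)=1/(1+e^{-t})$,
\[
|\partial_t\ln P_t(z)|=\Big|\phi\Big(t+\ln\frac{P'(z)}{P(z)}\Big)-\phi(t)\Big|\le\phi(t+d)-\phi(t-d).
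\]
The right side has integral $2d$. So the path splits into $\lceil2d/\varepsilon\rceil$ steps of $d_\infty$-length at most $\varepsilon$, and
\begin{equation}\label{eq:group}
V_P\le e^{C(2d+1)}\,V_{P'} .
\end{equation}

\emph{Step 2: the hard family.} Put
\[
m=\lceil10C\rceil\le11C,\qquad k=\Big\lfloor\frac I{m\ln2}\Big\rfloor,\qquad b=\Big\lfloor\frac nm\Big\rfloor .
\]
The assumptions on $I$ give $2^k\ge4m$ and $n/m\ge4\ln88$. They also give
\[
b-k\ge\Big(1-\frac1{4\ln2}\Big)\frac nm-1\ge\frac n{2m}\ge\frac n{22C}.
\]
Divide the first $mb$ bits into $m$ blocks of $b$ bits. The remaining bits will be uniform and independent. From now on, ``output'' means the first $mb$ bits.

A \emph{node} is a string of $j$ blocks with $0\le j<m$. A \emph{configuration} $A$ assigns to each node $v$ a set $A_v\subseteq\{0,1\}^b$ of size $2^{b-k}$. Define $P_A$ by the next-block probabilities
\[
P_A(c\,|\,v)=2^{-b}\big((2^k-1)\one\{c\in A_v\}+2^{-k}\big).
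\]
The bracket lies in $[2^{-k},2^k]$, so $P_A\in\cP_I$. The \emph{path} of an output $z$ is the set of the $m$ nodes that are prefixes of $z$. Say that $z$ \emph{follows} $A$ if, at each node $v$ of its path, its next block lies in $A_v$. A sample of $P_A$ follows $A$ with probability at least $1-m2^{-k}\ge3/4$.

\emph{Step 3: fixing the shared randomness.} Call a run on $P_A$ \emph{good} if it makes at most $8T$ queries, sends at most $b-k$ bits, and has an output that follows $A$. Note that $b-k$ is at least eight times the size bound. By Markov's inequality and the total variation assumption, a run is good with probability at least $\frac34-\frac14-\frac18-\frac18=\frac14$.

Let $A$ be a uniformly random configuration. There are finitely many configurations and outputs. So, for almost every value of $U$, inequality \eqref{eq:group} holds for the conditional output probabilities of all pairs of configurations. Fix such a value for which the run on $P_A$ is good with probability at least $1/4$, over $A$ and the private coins. For a configuration $B$, let $q_B(z)$ be the probability of the output $z$ on input $P_B$, given this value of $U$. Since $C(4k\ln2+1)\le5Ck\ln2\le\frac12mk\ln2$,
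\begin{equation}\label{eq:near}
d_\infty(P_B,P_{B'})\le2k\ln2\quad\Longrightarrow\quad q_B(z)\ge2^{-mk/2}\,q_{B'}(z).
\end{equation}

Let $\cC$ be the set of outputs decoded from messages of at most $b-k$ bits. Kraft's inequality gives $|\cC|\le2^{b-k}$. Hence there is a fixed configuration $A^*$ that every $z\in\cC$ follows.

For $z\in\cC$, obtain $A^z$ from $A$ by redrawing the sets on the path of $z$, each uniformly among the sets that contain the next block of $z$. Then $A^z$ has the law of $A$ conditioned on the event that $z$ follows $A$. That event has probability $2^{-mk}$. Let $\pi(z)$ be the probability that the run on $P_{A^z}$ is good and outputs $z$. Then
\begin{equation}\label{eq:plant}
\sum_{z\in\cC}\pi(z)=2^{mk}\Pr(\text{the run on $P_A$ is good})\ge2^{mk}/4 .
\end{equation}

\emph{Step 4: one input for many codewords.} Independently of everything else, mark each node other than the root with probability $\theta=1/(16T)$. Call a node \emph{active} if all its nonempty block prefixes, including itself, are marked. The root is active. Define
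\[
B_v=\begin{cases}A^*_v,&v\text{ active},\\ A_v,&\text{otherwise},\end{cases}
\qquad
B^z_v=\begin{cases}A^z_v,&v\text{ on the path of }z,\\ B_v,&\text{otherwise}.\end{cases}
\]
Let $E_z$ be the event that the whole path of $z$ is active. It has probability $\theta^{m-1}$.

The configurations $B$ and $B^z$ differ only on the path of $z$. On $E_z$, the output $z$ follows both of them. The next-block probabilities of any string are then the same under $P_B$ and $P_{B^z}$, except at the first block in which the string differs from $z$. Hence $d_\infty(P_B,P_{B^z})\le2k\ln2$, and \eqref{eq:near} gives
\begin{equation}\label{eq:transfer}
q_B(z)\ge2^{-mk/2}\,\one_{E_z}\,q_{B^z}(z).
\end{equation}

Next, run the encoder on $P_{A^z}$ and on $P_{B^z}$ with the same private coins. These configurations differ only at active nodes off the path of $z$. The answer to a query depends only on the sets at the nodes that are prefixes of the queried string. If some of those nodes are off the path, call the shortest one the \emph{exit node} of the query. The two answers agree unless the query has a marked exit node.

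Condition on $A$, $A^z$ and the coins, and suppose that the run on $P_{A^z}$ is good with output $z$. This run has at most $8T$ exit nodes. Their marks are independent of the conditioning and of $E_z$. With probability at least $1-8T\theta=1/2$, none of them is marked, and then the two runs coincide. Therefore
\begin{equation}\label{eq:hide}
\E\big[\one_{E_z}\,q_{B^z}(z)\big]\ge\tfrac12\,\theta^{m-1}\pi(z).
\end{equation}

\emph{Step 5: summing.} The configuration $B$ does not depend on $z$. By \eqref{eq:transfer}, \eqref{eq:hide} and \eqref{eq:plant},
\[
1\ge\E\sum_{z\in\cC}q_B(z)\ge\frac{2^{mk/2}}{8\,(16T)^{m-1}}\ge\frac{2^{mk/2}}{(16T)^m}.
\]
Thus $T\ge2^{k/2}/16\ge e^{I/(22C)}/(16\sqrt2)$, and $16\sqrt2<23$. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:trade}}\label{app:upper}

We use PPR with its parameter set to $3$. Given shared independent samples $Y_1,Y_2,\ldots\sim\nu$ and a target $\mu\ll\nu$, it selects
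\[
K=\operatorname*{argmin}_k\ G_k\,\frac{\nu(Y_k)}{\mu(Y_k)}.
\]
The private variables $G_k$ are independent of the samples and, as an unordered set, form a homogeneous Poisson process on $[0,\infty)$ \cite[Appendix D]{ppr}. We need three of its properties \cite[Proposition 4.2, Theorem 4.3, Theorem 4.5 and its proof]{ppr}:
\begin{itemize}
\item $Y_K\sim\mu$;
\item $\E\ln K\le D(\mu\Vert\nu)+\ln3.56$;
\item if $d_\infty(\mu,\mu')\le\varepsilon_1$, then the conditional laws of $K$ given the samples are within a factor $e^{6\varepsilon_1}$ of each other.
\end{itemize}

If $\mu\le R\nu$, then $K$ can be found with $R$ evaluations of $\mu$ in expectation. To see this, let $c_0$ be the rate of the process and let $W$ be the minimum value above. By the mapping theorem for Poisson processes, $W$ is exponential with rate $c_0$. Scan the points in increasing order of $G_k$, and stop once $G_k$ exceeds $R$ times the current minimum. No later point can improve the minimum. The scan ends at the stopping time $RW$, so it evaluates $c_0\,\E[RW]=R$ points in expectation.

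Now use soft cuts with $s=1$ and $L=I/m$. By Lemma~\ref{lem:basic}, $\mu\le R\nu_\tau$ with $R=4n^3e^{I/m}$. Send each segment by PPR, with a separate sequence of shared samples for each $\tau$, and encode $K$ in at most $2\log_2K+1$ bits. If the string is incomplete after $2m$ segments, draw the remaining bits from $P(\cdot\,|v)$ and send them as they are. This is exact. It makes $O(mnR)=O(n^5e^{I/m})$ queries in expectation.

If the string is incomplete after $2m$ segments, then $I\ge\ln r_P(v)\ge2mL-\Gamma$, so $\Gamma\ge I\ge1$. By Lemma~\ref{lem:basic}, this has probability at most $1/n$. The size is therefore $O(m\ln R)=O(I+m\ln n)$.

Let $d_\infty(P,P')\le\varepsilon$. Conditional probabilities under the two laws are within a factor $e^{2\varepsilon}$. Since $s=1$, so are the values of $w$ and of $F$. By \eqref{eq:mu}, $d_\infty(\mu,\mu')\le8\varepsilon$. Given $U$ and the earlier messages, each index thus has likelihood ratio at most $e^{48\varepsilon}$. The uncompressed remainder has ratio at most $e^{2\varepsilon}$. The total is at most $e^{98m\varepsilon}$. This proves Theorem~\ref{thm:upper}.

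For the upper bound in Corollary~\ref{cor:trade}, take $m=\lceil12I/\ln T\rceil$. The size is $O(I)$, and the number of queries is $O(n^5T^{1/12})\le T$ for large $n$. For the lower bound, exactness forces $C\ge1$, since the output is a function of the view. Suppose that $C\le I/(50\ln T)$. Then $C\le n^{1/3}$, and all the hypotheses of Theorem~\ref{thm:lower} hold for large $n$. It gives $T\ge T^{50/22}/23$, a contradiction. Hence $C\ge\max\{1,I/(50\ln T)\}$. \qed

\end{document}
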